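\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{The diamond distance between high-dimensional\\ fermionic Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant factor, how well two fermionic Gaussian channels can be told apart with any given number of adaptive queries. In particular, we obtain matching dimension-free bounds for their diamond distance and for the trace distance between fermionic Gaussian states, and we show that adaptivity gains at most a constant factor.
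\end{abstract}

\section{Introduction}

Fermionic Gaussian states are the anticommuting counterpart of normal distributions. They describe free fermions and matchgate circuits. A system of $n$ \emph{modes} has Hilbert space $(\mathbb C^2)^{\otimes n}$ and Majorana operators
\[
\gamma_{2j-1}=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I,\qquad
\gamma_{2j}=\sigma_z^{\otimes(j-1)}\otimes\sigma_y\otimes I\qquad(1\le j\le n).
\]
Call a matrix \emph{skew} if it is real and antisymmetric. For a skew $2n\times2n$ matrix $\Gamma$ with $I+i\Gamma\succeq0$, the \emph{Gaussian state} with covariance $\Gamma$ is the density matrix $\rho_\Gamma$ given by Wick's formula
\[
\tr(\rho_\Gamma\,\gamma_{a_1}\cdots\gamma_{a_r})=\Pf\big((i\Gamma_{a_sa_t})_{s,t\le r}\big)\qquad(a_1<\dots<a_r),
\]
where the Pfaffian is zero for odd $r$.

A \emph{Gaussian channel} from $p\ge0$ modes to $n\ge 1$ modes appends an environment in a Gaussian state, runs a quadratic Hamiltonian, and keeps the first $n$ modes. It is described by a real $2n\times2p$ matrix $X$ and a skew $2n\times2n$ matrix $Y$ such that
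\begin{equation}\label{eq:Q}
Q\coloneqq I-XX\T+iY\succeq0.
\end{equation}
We denote it by $\Phi_{X,Y}$. It acts on all states, and it sends $\rho_\Gamma$ to $\rho_{X\Gamma X\T+Y}$. The matrix $Q$ measures its noise. Matchgate circuits with particle loss or thermal noise are examples, and a channel with $p=0$ is a Gaussian state. See~\cite{Bravyi} for background.

Suppose that an unknown channel is either $\Phi_0$ or $\Phi_1$. An \emph{$m$-query strategy} prepares a state and calls $\id\otimes\Phi_b$ a total of $m$ times, with arbitrary channels between the calls. Its memory may have any finite dimension, and nothing in it needs to be Gaussian. If $\omega_b$ is its final state, we put
\[
D_m(\Phi_0,\Phi_1)\coloneqq\sup\tfrac12\|\omega_0-\omega_1\|_1,
\]
the supremum being over all strategies. The best probability of guessing a uniformly random $b$ is $(1+D_m)/2$. The quantity $D_1=\frac12\|\Phi_0-\Phi_1\|_\diamond$ is the \emph{diamond distance}. For states it is the trace distance, and for commuting states it is the total variation distance.

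Devroye, Mehrabian and Reddad~\cite{DMR} showed that the total variation distance between $\mathcal N(\mu,\Sigma_0)$ and $\mathcal N(\mu,\Sigma_1)$ has order $\min\{1,\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_F\}$ in every dimension. They asked for such a formula for any two Gaussians, and one was found in~\cite{AAL}. We answer the same question for fermionic Gaussian states and channels. An efficient exact formula is unlikely, since the case of Bernoulli products is already \#P-hard~\cite{BGM}.

A \emph{test} is a pair $(k,h)$, where $k$ is a real $2n\times2p$ matrix and $h$ is a skew $2n\times2n$ matrix. Given $\Phi_b=\Phi_{X_b,Y_b}$ for $b=0,1$, let
\[
X=\frac{X_0+X_1}2,\qquad Y=\frac{Y_0+Y_1}2,\qquad \Delta_X=X_1-X_0,\qquad\Delta_Y=Y_1-Y_0 .
\]
Condition~\eqref{eq:Q} defines a convex set, so it holds for $(X,Y)$. With the corresponding $Q$, define
\begin{align}
q(k,h)^2&\coloneqq\|Q^{1/2}(k-ihX)\|_F^2+\|Q^{1/2}h\,\bar Q^{1/2}\|_F^2,\notag\\
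\nu_m&\coloneqq\max\Big\{\ip{k}{\Delta_X}+\tfrac12\ip{h}{\Delta_Y}:\ \|k\|\le m,\ \|h\|\le m,\ q(k,h)^2\le m\Big\}.\label{eq:nu}
\end{align}
Here $\|\cdot\|$ is the operator norm, $\ip AB=\tr(A\T B)$, and the bar is entrywise conjugation. We write $\asymp$ for equality up to a universal constant factor.

\begin{theorem}[Distance between Gaussian channels]\label{thm:main}
There are universal constants $c,C>0$ such that, for any two fermionic Gaussian channels from $p$ modes to $n$ modes and any $m\ge1$,
\[
c\min\{1,\nu_m\}\le\tfrac12\big\|\Phi_0^{\otimes m}-\Phi_1^{\otimes m}\big\|_\diamond\le D_m(\Phi_0,\Phi_1)\le C\min\{1,\nu_m\}.
\]
The first inequality is achieved by an input of the form
\begin{equation}\label{eq:cat}
\big(|0\rangle\otimes\psi_+^{\otimes m}+|1\rangle\otimes\psi_-^{\otimes m}\big)/\sqrt2,
\end{equation}
where $\psi_\pm$ are pure Gaussian states of some reference modes and the input modes.
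\end{theorem}

The constants are poor, but they do not depend on the number of modes, the number of queries, or the noise. Since~\eqref{eq:nu} is a semidefinite program with $O(n^2+np)$ variables, $D_m$ can be approximated within a constant factor in polynomial time. For general quantum circuits, estimating the diamond distance is complete for quantum interactive proofs~\cite{RW}.

The case $p=0$ is the direct analogue of the theorem in~\cite{DMR}.

\begin{theorem}[Distance between Gaussian states]\label{thm:states}
Let $\Gamma=(\Gamma_0+\Gamma_1)/2$, and let $\mu$ be the maximum of $\ip h{\Gamma_1-\Gamma_0}$ over all skew $h$ with
\[
\|h\|\le1\qquad\text{and}\qquad\|h(I+\Gamma^2)^{1/2}\|_F^2+\tfrac12\|h\Gamma-\Gamma h\|_F^2\le1.
\]
Then $\|\rho_{\Gamma_0}-\rho_{\Gamma_1}\|_1\asymp\min\{1,\mu\}$.
\end{theorem}

We also obtain the query complexity of every individual pair of channels.

\begin{theorem}[Number of queries]\label{thm:queries}
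If $\Phi_0\ne\Phi_1$, the least number of queries that distinguishes them with probability $2/3$ is, both with and without adaptivity, within a universal constant factor of
\[
1+\min\Big\{\|k\|+\|h\|+q(k,h)^2:\ \ip k{\Delta_X}+\tfrac12\ip h{\Delta_Y}=1\Big\}.
\]
\end{theorem}

Two examples show how the answer depends on the noise. If $Q\succeq I/10$, the Frobenius norm governs the distance, as it does for classical Gaussians:
\begin{equation}\label{eq:ex1}
D_m\asymp\min\big\{1,\sqrt m\,(\|\Delta_X\|_F+\|\Delta_Y\|_F)\big\}.
\end{equation}
Next let $X_b=\sqrt{1-\lambda}\,R_b$ with $R_b$ orthogonal, and let $Y_b=0$. These are unitary channels followed by noise of strength $\lambda$. If $s_1\ge s_2\ge\cdots$ are the singular values of $\Delta_X$, then
\begin{equation}\label{eq:ex2}
D_m\asymp\min\bigg\{1,\ m\sum_{j\le1/(m\lambda)}s_j+\Big(\frac m\lambda\sum_{j>1/(m\lambda)}s_j^2\Big)^{1/2}\bigg\}.
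\end{equation}
For $\lambda=0$ this reads $\min\{1,m\|\Delta_X\|_1\}$. The superposition in~\eqref{eq:cat} is needed here. If $X_0=I$ and $X_1=e^\kappa$, one query on a Gaussian input gives distance at most $\|\kappa\|_F$, by~\eqref{eq:var} below, and this can be smaller than $D_1$ by a factor of order $\sqrt n$.

The closest earlier result for states is due to Bittel, Mele, Eisert and Leone~\cite{BMEL}:
\[
\|\Gamma_0-\Gamma_1\|\le\|\rho_{\Gamma_0}-\rho_{\Gamma_1}\|_1\le\tfrac12\|\Gamma_0-\Gamma_1\|_1 .
\]
Its two sides can differ by a factor $n$. Bounds based on state overlaps~\cite{PS,Holevo} are dimension-free, but they leave a quadratic gap. For Bernoulli products, matching bounds were proved in~\cite{Smirnov} and, together with all product measures, in~\cite{AKVZ}. Product quantum states are treated in~\cite{HMNW}. Two fermionic covariance matrices cannot in general be diagonalized together, so Theorem~\ref{thm:states} does not reduce to a product problem as its classical counterpart does.

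For channels, an upper bound of order $n\|\Delta_X\|$ is known in the unitary case~\cite{ODMZ}. We know of no earlier dimension-free two-sided bound for general noisy Gaussian channels. Two of our ideas come from quantum metrology: choosing a dilation whose derivative is orthogonal to it~\cite{FI,DM}, and superposing two inputs that the environment cannot distinguish~\cite{ZJ}. In that literature, adaptive and parallel strategies are known to have asymptotically the same Fisher information when the channel is fixed and $m\to\infty$~\cite{KGAD}. Theorem~\ref{thm:main} concerns the distance itself and holds for every $m$.

We do not treat bosonic channels; for bosonic states see~\cite{BMMTL}.

\smallskip
\noindent\textbf{Open Problem.} Determine, up to a constant factor, the diamond distance between two bosonic Gaussian channels when the input energy is bounded.
\smallskip

Section~\ref{sec:prelim} collects standard facts and computes the dual of~\eqref{eq:nu}. Section~\ref{sec:inf} treats infinitesimally close channels. Section~\ref{sec:general} proves Theorem~\ref{thm:main} by showing that the first derivative controls all higher ones. The remaining statements are deduced in Section~\ref{sec:special}.

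\section{Preliminaries}\label{sec:prelim}

\paragraph{Norms.}
The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$, and $[A,B]=AB-BA$. The diamond norm of a linear map $\Theta$ is the supremum of $\|(\id\otimes\Theta)(A)\|_1$ over $\|A\|_1\le1$. It is submultiplicative, it equals $1$ for channels, and it equals the completely bounded norm of the adjoint $\Theta^*$. If $\Theta$ preserves Hermiticity, it suffices to let $A$ be a state. We use Uhlmann's theorem in the following form. If unit vectors $\xi_\pm$ have marginals $A_\pm A_\pm^\dagger$ on a tensor factor $E$, then
\begin{equation}\label{eq:uhlmann}
\big\|\tr_E\kb{\xi_+}{\xi_-}\big\|_1\ge|\tr A_-^\dagger A_+|\ge1-\tfrac12\|A_+-A_-\|_F^2 .
\end{equation}
These facts can be found in~\cite[Chapter~3]{Watrous}.

\paragraph{Gaussian states and quadratic observables.}
This paragraph and the next recall standard material~\cite{Bravyi}. For skew $h$, put $\hat h=\frac1{4i}\sum_{a,b}h_{ab}\gamma_a\gamma_b$. This operator is Hermitian, and $e^{-i\hat h}\gamma_ae^{i\hat h}=\sum_b(e^h)_{ab}\gamma_b$. Tensor products and marginals of Gaussian states are Gaussian, and their covariances are the direct sums and principal blocks. The normalization of $e^{\hat h}\rho_\Gamma e^{\hat h}$ is also Gaussian. The state $\rho_\Gamma$ is pure exactly when $\Gamma^2=-I$. For a covariance $G$, let $\psi_G$ be the pure state with covariance
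\[
\begin{pmatrix}-G&(I+G^2)^{1/2}\\-(I+G^2)^{1/2}&G\end{pmatrix}.
\]
Its second marginal is $\rho_G$.

Write $S=I+i\Gamma$. In the state $\rho_\Gamma$, Wick's formula gives
\begin{equation}\label{eq:var}
\tr(\rho_\Gamma\hat h)=\tfrac14\ip h\Gamma,\qquad\Var(\hat h)=\tfrac18v_\Gamma(h)^2\le\tfrac12\|h\|_F^2,
\end{equation}
where
\begin{equation}\label{eq:v}
v_\Gamma(h)^2\coloneqq\tr(h\T Sh\bar S)=\|h(I+\Gamma^2)^{1/2}\|_F^2+\tfrac12\|[h,\Gamma]\|_F^2.
\end{equation}
If $S=FF^\dagger$, then $v_\Gamma(h)=\|F^\dagger h\bar F\|_F$. Finally, if $t$ is skew, $\|t\|<1$ and $g=2\operatorname{artanh}t$, then
\begin{equation}\label{eq:det}
\big(\tr\rho_\Gamma e^{i\hat g}\big)^2=\det(I-i\Gamma t)/\det(I+t).
\end{equation}
To see this, put $t$ in block diagonal form, expand the exponential, and use the identity $(\sum_J\Pf A_J\Pf B_J)^2=\det(I-AB)$ for antisymmetric matrices.

\paragraph{Gaussian channels.}
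Suppose that~\eqref{eq:Q} holds, and let $B_0=(I-XX\T)^{1/2}$. Then $Y=B_0GB_0$ for some covariance $G$. Purifying $G$ gives a real matrix $B$ and a skew matrix $\Omega$ with
\[
\Omega^2=-I,\qquad XX\T+BB\T=I,\qquad Y=B\Omega B\T,\qquad Q=B(I+i\Omega)B\T .
\]
Complete $(X\ \ B)$ to a special orthogonal matrix
\begin{equation}\label{eq:dilation}
\begin{pmatrix}X&B\\X'&B'\end{pmatrix}=e^{h_0},\qquad h_0\text{ skew}.
\end{equation}
Let $\phi$ be the pure state with covariance $\Omega$. The channel $\Phi_{X,Y}$ applies the isometry $V\psi=e^{i\hat h_0}(\psi\otimes\phi)$ and discards all but the first $n$ modes.

There is also a formula that involves only $X$ and $Y$. Identify the ordered monomial $\gamma_{a_1}\cdots\gamma_{a_r}$ with $e_{a_1}\wedge\dots\wedge e_{a_r}$. Let $P$ be the tensor product of the $\sigma_z$'s and let $\gamma(u)=\sum u_a\gamma_a$. Exterior multiplication and contraction by a real vector $u$ are then
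\[
\varepsilon_uA=\tfrac12\big(\gamma(u)A+PAP\gamma(u)\big),\qquad
\partial_uA=\tfrac12\big(\gamma(u)A-PAP\gamma(u)\big),
\]
so both have completely bounded norm at most $|u|$. Wick's formula for $\phi$ gives
\begin{equation}\label{eq:wick}
\Phi_{X,Y}^*=\Big(\bigwedge X\T\Big)\circ\exp\Big(i\sum_{a<b}Y_{ab}\,\partial_{e_b}\partial_{e_a}\Big).
\end{equation}
This defines a linear map $\Phi_{X,Y}$ for all real $X$ and skew $Y$. It is polynomial in $(X,Y)$, so it can be differentiated in any direction. Moreover,
\begin{equation}\label{eq:compose}
\Phi_{X_2,Y_2}\circ\Phi_{X_1,Y_1}=\Phi_{X_2X_1,\;X_2Y_1X_2\T+Y_2},\qquad
\id\otimes\Phi_{X,Y}=\Phi_{I\oplus X,\;0\oplus Y}.
\end{equation}

\paragraph{The dual program.}
Fix $(X,Y)$ satisfying~\eqref{eq:Q}, together with $B$ and $\Omega$. For a direction $\Delta=(\Delta_X,\Delta_Y)$ and a test $z=(k,h)$, put
\[
\ip\Delta z=\ip k{\Delta_X}+\tfrac12\ip h{\Delta_Y},\qquad
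|z|_\infty=\max\{\|k\|,\|h\|\},\qquad
|\Delta|_1=\|\Delta_X\|_1+\tfrac12\|\Delta_Y\|_1 .
\]
These two norms are dual. Formula~\eqref{eq:nu} defines a further norm $\nu_m(\Delta)$.

Let
\[
K=\begin{pmatrix}\kappa&-L\T\\L&M\end{pmatrix}
\]
be a skew matrix on the input and environment modes. Replacing $(X\ \ B)$ by $(X\ \ B)e^{tK}$ moves $(X,Y)$ with initial velocity
\[
T(K)=\big(X\kappa+BL,\ \ -XL\T\Omega B\T-B\Omega LX\T+B[M,\Omega]B\T\big).
\]
Hence
\begin{equation}\label{eq:adjoint}
\ip{T(K)}z=\tfrac12\ip{\ell_1}\kappa+\ip{\ell_2}L+\ip{\ell_3}M,
\end{equation}
where
\[
\ell_1=X\T k-k\T X,\qquad\ell_2=B\T k+\Omega B\T hX,\qquad\ell_3=\tfrac12[\Omega,B\T hB].
\]
Substituting $Q=B(I+i\Omega)B\T$ and using~\eqref{eq:v}, we find
\[
\|Q^{1/2}(k-ihX)\|_F^2=\|\ell_2\|_F^2,\qquad
\|Q^{1/2}h\bar Q^{1/2}\|_F^2=v_\Omega(B\T hB)^2=2\|\ell_3\|_F^2 .
\]
Thus $q(z)^2=\|\ell_2\|_F^2+2\|\ell_3\|_F^2$. As a functional of $K$, the expression~\eqref{eq:adjoint} has squared norm $\frac14\|\ell_1\|_F^2+\frac12q(z)^2$. Its restriction to $\{\kappa=0\}$ has squared norm $\frac12q(z)^2$. Apply the minimax theorem to $\ip{\Delta-T(K)}z+\beta\|K\|_F$ over $|z|_\infty\le m$, with $\beta=\sqrt{m/2}$ and $\beta=\sqrt m$. This gives
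\begin{align}
\nu_m(\Delta)&=\min_{K:\ \kappa=0}\Big(m|\Delta-T(K)|_1+\sqrt{m/2}\,\|K\|_F\Big),\label{eq:dual1}\\
\max_{\substack{|z|_\infty\le m\\ \|\ell_1\|_F^2+2q(z)^2\le4m}}\ip\Delta z
&=\min_K\Big(m|\Delta-T(K)|_1+\sqrt m\,\|K\|_F\Big).\label{eq:dual2}
\end{align}

\section{The infinitesimal case}\label{sec:inf}

Fix a channel $\Phi=\Phi_{X,Y}$ and a direction $\Delta$, and let a dot denote the derivative in that direction. Put $\Psi=\Phi^{\otimes m}$. Let $\alpha(\Delta)$ be the supremum of $\|\dot\omega\|_1$ over all $m$-query strategies, where $\omega$ is the final state. Let $\delta(\Delta)$ be the supremum of $\|(\id\otimes\dot\Psi)(\kb\chi\chi)\|_1$ over inputs $\chi$ of the form~\eqref{eq:cat}. Both are seminorms in $\Delta$, and $\delta(\Delta)\le\|\dot\Psi\|_\diamond\le\alpha(\Delta)$.

\begin{proposition}\label{prop:inf}
We have $\nu_m(\Delta)/800\le\delta(\Delta)\le\|\dot\Psi\|_\diamond\le\alpha(\Delta)\le3\nu_m(\Delta)$.
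\end{proposition}

The proof rests on three lemmas. The first is the upper bound.

\begin{lemma}\label{lem:upper}
We have $\alpha(\Delta)\le3\nu_m(\Delta)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:dual1}, it is enough to show that $\alpha(\Delta)\le m|\Delta|_1$ for every $\Delta$, and that $\alpha(T(K))\le2\sqrt m\|K\|_F$ when $\kappa=0$.

Let $u,w$ be unit vectors. By~\eqref{eq:wick}, the derivative of $\Phi^*$ in the direction $(uw\T,0)$ is $\varepsilon_w\Phi^*\partial_u$. In the direction $(0,uw\T-wu\T)$ it is $i\Phi^*\partial_w\partial_u$. Both maps have completely bounded norm at most $1$. The singular value decomposition of $\Delta_X$ and the block diagonal form of $\Delta_Y$ now give $\|\dot\Phi\|_\diamond\le|\Delta|_1$. (For $p=0$ this is the bound of~\cite{BMEL}.) The product rule gives $\alpha(\Delta)\le m|\Delta|_1$.

Now let $\kappa=0$, let $\theta=\langle\phi,\hat M\phi\rangle$, and consider the isometries
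\[
V_t\psi=e^{i\hat h_0}e^{it(\hat K-\theta)}(\psi\otimes\phi).
\]
They define channels whose parameters have velocity $T(K)$ at $t=0$. If $\eta_b$ are the Majorana operators of the environment, then $\hat K=\hat M+W$ with $W=\frac1{2i}\sum L_{bj}\eta_b\gamma_j$. Odd moments of $\phi$ vanish, so $V^\dagger\dot V=0$. For a unit vector $\psi$, the matrix $S^\psi_{jj'}=\langle\psi,\gamma_j\gamma_{j'}\psi\rangle$ is positive semi-definite with real part $I$, so its norm is at most $2$. Therefore
\[
\|W(\psi\otimes\phi)\|^2=\tfrac14\sum L_{bj}L_{b'j'}(I+i\Omega)_{bb'}S^\psi_{jj'}\le\|L\|_F^2 .
\]
With~\eqref{eq:var}, this gives $\|\dot V\|\le\|L\|_F+\|M\|_F/\sqrt2\le\|K\|_F$.

Purify a given strategy and keep all discarded modes. The derivative of the final vector is a sum of $m$ vectors, the $j$th of which has $\dot V$ in the $j$th call. Any two of them are orthogonal: the isometries after the later call cancel, and that call contributes $V^\dagger\dot V=0$. The sum thus has norm at most $\sqrt m\|K\|_F$, whence $\|\dot\omega\|_1\le2\sqrt m\|K\|_F$.
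\end{proof}

The second lemma is a lower bound for states.

\begin{lemma}\label{lem:state}
Let $\Gamma$ be a covariance and let $D,H$ be skew, with $\|H\|\le m$ and $v_\Gamma(H)^2\le m$. Then the derivative of $\rho_\Gamma^{\otimes m}$ in the direction $D$ has trace norm at least $\ip HD/32$.
\end{lemma}

\begin{proof}
Replacing $\Gamma,D,H$ by $\Gamma^{\oplus m},D^{\oplus m},H^{\oplus m}/m$, we may take $m=1$. Let $h$ maximize $\ip hD$ subject to $\|h\|\le1$ and $v_\Gamma(h)\le1$, and let $\mu$ be the maximum.

Suppose that a skew matrix $w$ is a product of $r$ factors $h$ and some factors $\Gamma$, the last factor being $h$. The second expression in~\eqref{eq:v} and the Leibniz rule for commutators give $v_\Gamma(w)\le r$. Also $\|w\|\le1$, so $|\ip wD|\le r\mu$ by maximality.

Take $t=h/8$, $g=2\sum_{r\ge0}t^{2r+1}/(2r+1)$ and $f=\tr\rho_\Gamma e^{i\hat g}$. Then $v_\Gamma(g)\le2\sum_{r\ge 0}8^{-2r-1}<1$, and so $|f|\ge1-\Var(\hat g)/2\ge15/16$. Differentiating~\eqref{eq:det}, we get
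\[
2\dot f/f=-i\tr\big(Dt(I-i\Gamma t)^{-1}\big)=\sum_{r\ge0}i^{r+1}\ip{t(\Gamma t)^r}D .
\]
Each matrix $h(\Gamma h)^r$ is skew, so
\[
2|\dot f/f|\ge\frac\mu8\Big(1-\sum_{r\ge1}\frac{r+1}{8^r}\Big)=\frac\mu8\cdot\frac{34}{49}.
\]
Since $e^{i\hat g}$ is unitary, $\|\dot\rho_\Gamma\|_1\ge|\dot f|\ge\mu/32$.
\end{proof}

The third lemma turns a test into two inputs that the environment can hardly distinguish, although the inputs themselves may be almost orthogonal.

\begin{lemma}\label{lem:env}
Let $|z|_\infty\le m$ and $q(z)^2\le m$, and put $G=\ell_1/(4m)$. Then $\|G\|\le1/2$ and
\[
\big\|(\id\otimes\Phi)(\kb{\psi_G}{\psi_{-G}})\big\|_1\ge1-\frac1{8m}.
\]
\end{lemma}

\begin{proof}
The bound on $G$ follows from $\|X\|\le1$. Let $R'=(X'\ \ B')$ be the lower part of~\eqref{eq:dilation}. For $|u|\le1$ and the input $\rho_{uG}$, the discarded modes are in the Gaussian state $\rho_u$ with covariance
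\[
\Gamma'_u=R'(uG\oplus\Omega)R'^{\mathsf T},\qquad\text{and}\qquad
D'\coloneqq\frac{d\Gamma'_u}{du}=X'GX'^{\mathsf T}.
\]
Write $v_u$ for $v_{\Gamma_u'}$. Since $\frac12(I+i\Gamma'_0)\preceq I+i\Gamma'_u\preceq\frac32(I+i\Gamma'_0)$, we have $\frac12v_0\le v_u\le\frac32v_0$.

Let $g$ be skew, and let $\kappa,L,M$ be the blocks of $K=R'^{\mathsf T}gR'$. By~\eqref{eq:v},
\[
v_0(g)^2=v_{0\oplus\Omega}(K)^2=\|\kappa\|_F^2+2\|L\|_F^2+\tfrac12\|[M,\Omega]\|_F^2 .
\]
The rows of~\eqref{eq:dilation} are orthogonal, so $(X\ \ B)K=0$ and hence $T(K)=0$. The matrix $\ell_3$ anticommutes with $\Omega$, and the orthogonal projection of $M$ on such matrices has norm $\frac12\|[M,\Omega]\|_F$. So~\eqref{eq:adjoint} and the Cauchy--Schwarz inequality give
\[
\tfrac12|\ip{\ell_1}\kappa|\le\|\ell_2\|_F\|L\|_F+\tfrac12\|\ell_3\|_F\|[M,\Omega]\|_F\le q(z)\,v_0(g)/\sqrt2 .
\]
As $\ip g{D'}=\ip{\ell_1}\kappa/(4m)$, we conclude that
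\begin{equation}\label{eq:envbound}
|\ip g{D'}|\le v_u(g)/\sqrt{2m}\qquad\text{for all skew $g$ and all $|u|\le1$.}
\end{equation}

Let $v_u(\cdot,\cdot)$ be the symmetric bilinear form associated with $v_u^2$. By~\eqref{eq:envbound}, there is a skew $g_u$ with
\[
\ip g{D'}=\tfrac12v_u(g,g_u)\ \text{ for all }g,\qquad v_u(g_u)^2\le2/m .
\]
The forms $v_u$ have a common kernel, so $g_u$ can be chosen continuous in $u$. By~\eqref{eq:var}, the covariance of the normalized Gaussian state $e^{t\hat g_u/2}\rho_ue^{t\hat g_u/2}$ has derivative $D'$ at $t=0$. It follows that
\[
\frac{d\rho_u}{du}=\tfrac12(Z_u\rho_u+\rho_uZ_u),\qquad Z_u=\hat g_u-\tr(\rho_u\hat g_u).
\]
Solve $dA_u/du=\frac12Z_uA_u$ with $A_{-1}=\rho_{-1}^{1/2}$. Then $A_uA_u^\dagger=\rho_u$, because both sides solve the same linear equation. Also
\[
\|dA_u/du\|_F^2=\tfrac14\tr(\rho_uZ_u^2)=\tfrac1{32}v_u(g_u)^2\le\frac1{16m}.
\]
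Thus $\|A_1-A_{-1}\|_F^2\le1/(4m)$. Now apply~\eqref{eq:uhlmann} to $\xi_\pm=(I\otimes V)\psi_{\pm G}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inf}]
Only the first inequality remains. Write $\delta=\delta(\Delta)$.

\smallskip\noindent\textbf{Step 1: a Gaussian input.}
Take $\psi_+=\psi_-=\psi_0$. The output is $\rho_\Gamma^{\otimes m}$ together with a fixed qubit, where $\Gamma$ and its derivative $D$ are as below. To a test $z=(k,h)$ we associate the matrix $H$:
\[
\Gamma=\begin{pmatrix}0&X\T\\-X&Y\end{pmatrix},\qquad
D=\begin{pmatrix}0&\Delta_X\T\\-\Delta_X&\Delta_Y\end{pmatrix},\qquad
H=\begin{pmatrix}X\T hX&k\T\\-k&h\end{pmatrix}.
\]
Then $\ip HD=2\ip\Delta z$ and $\|H\|\le2|z|_\infty$. Furthermore $I+i\Gamma=FF^\dagger$, where
\[
F=\begin{pmatrix}I&0\\-iX&Q^{1/2}\end{pmatrix},\qquad
F^\dagger H\bar F=\begin{pmatrix}-i\ell_1&(k-ihX)\T\bar Q^{1/2}\\-Q^{1/2}(k-ihX)&Q^{1/2}h\bar Q^{1/2}\end{pmatrix}.
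\]
Hence $v_\Gamma(H)^2\le\|\ell_1\|_F^2+2q(z)^2$. Lemma~\ref{lem:state}, applied to $H/2$, shows that the left side of~\eqref{eq:dual2} is at most $32\delta$. So there is a $K$ with
\[
m|\Delta-T(K)|_1+\sqrt m\|K\|_F\le32\delta .
\]
Let $\kappa$ be its upper left block and let $\Delta_\kappa=T(\kappa\oplus0)=(X\kappa,0)$. We use $K-(\kappa\oplus0)$ in~\eqref{eq:dual1}, and then Lemma~\ref{lem:upper}, to obtain
\begin{equation}\label{eq:step1}
\sqrt m\|\kappa\|_F\le32\delta,\qquad
\nu_m(\Delta-\Delta_\kappa)\le32\delta,\qquad
\delta(\Delta_\kappa)\le97\delta .
\end{equation}

\smallskip\noindent\textbf{Step 2: a superposition.}
Let $z$ attain $\nu_m(\Delta_\kappa)$, and let $G$ be as in Lemma~\ref{lem:env}. By~\eqref{eq:adjoint}, $\nu_m(\Delta_\kappa)=2m\ip G\kappa$. Take $\psi_\pm=\psi_{\pm G}$ in~\eqref{eq:cat}, and put $A=\kb{\psi_G}{\psi_{-G}}^{\otimes m}$.

The direction $\Delta_\kappa$ corresponds to applying $e^{it\hat\kappa}$ before each call. Let $J$ be the sum of the $m$ copies of $\hat\kappa$. With respect to the extra qubit, the derivative of the output has off-diagonal block $\frac i2(\id\otimes\Psi)([J,A])$. The trace norm of a Hermitian $2\times2$ block matrix is at least twice that of its off-diagonal block, so
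\[
\|(\id\otimes\Psi)([J,A])\|_1\le\delta(\Delta_\kappa).
\]
By~\eqref{eq:var}, in the state $\psi_{\pm G}^{\otimes m}$ the operator $J$ has mean $\pm\frac m4\ip G\kappa$ and standard deviation at most $\sqrt m\|\kappa\|_F$. Therefore
\[
\big\|[J,A]-\tfrac14\nu_m(\Delta_\kappa)A\big\|_1\le2\sqrt m\|\kappa\|_F .
\]
By Lemma~\ref{lem:env}, $\|(\id\otimes\Psi)(A)\|_1\ge(1-\frac1{8m})^m\ge\frac78$. Combining these three bounds with~\eqref{eq:step1}, we get $\frac7{32}\nu_m(\Delta_\kappa)\le97\delta+64\delta$. Hence $\nu_m(\Delta)\le736\delta+32\delta\le800\delta$.
\end{proof}

\section{The general case: proof of Theorem~\ref{thm:main}}\label{sec:general}

In~\cite{DMR} the distance is linearized by expanding the likelihood ratio. That is not available here, and we use a different property of Gaussians. If $Z_j\sim\mathcal N(0,\Sigma_j)$ are independent, then $\sum\sqrt{w_j}Z_j$ has covariance $\sum w_j\Sigma_j$. So parameters can be averaged using one sample from each law. The same holds for channels.

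\begin{lemma}\label{lem:mix}
Let $w_1,\dots,w_r\ge0$ have sum $1$. There are Gaussian channels $\Lambda_0,\dots,\Lambda_r$, with $\Lambda_0$ isometric, such that for all $(X_j,Y_j)$,
\[
\Phi_{\sum w_jX_j,\ \sum w_jY_j}=\Lambda_r\circ(\id\otimes\Phi_{X_r,Y_r})\circ\Lambda_{r-1}\circ\cdots\circ\Lambda_1\circ(\id\otimes\Phi_{X_1,Y_1})\circ\Lambda_0 .
\]
\end{lemma}

\begin{proof}
Let $A_d=(\sqrt{w_1}I_{2d}\ \cdots\ \sqrt{w_r}I_{2d})$. Both $\Phi_{A_p\T,0}$ and $\Phi_{A_n,0}$ are channels, since $\|A_d\|\le1$. By~\eqref{eq:compose}, the left side equals
\[
\Phi_{A_n,0}\circ\Phi_{\bigoplus X_j,\ \bigoplus Y_j}\circ\Phi_{A_p\T,0}.
\]
Again by~\eqref{eq:compose}, the middle map is obtained by taking the blocks of modes in turn, moving block $j$ to the last position, and applying $\id\otimes\Phi_{X_j,Y_j}$. Permutations of modes are Gaussian unitary channels. To make $\Lambda_0$ isometric, move the modes discarded by $\Phi_{A_p\T,0}$ to the front and keep them until the last step.
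\end{proof}

For $s\in[0,1]$, let $\Phi_s$ have parameters $(1-s)(X_0,Y_0)+s(X_1,Y_1)$, and let $\Psi_s=\Phi_s^{\otimes m}$. This is a polynomial in $s$. Put $N=\|\Psi'_{1/2}\|_\diamond$. The proof of the next lemma follows the usual estimate for higher derivatives of an analytic semigroup.

\begin{lemma}\label{lem:taylor}
If $N|s-\frac12|\le\frac16$, then $\|\Psi_s'-\Psi_{1/2}'\|_\diamond\le17N^2|s-\frac12|$.
\end{lemma}

\begin{proof}
Take the $m$th tensor power of Lemma~\ref{lem:mix} with $w_j=1/r$. It expresses $\Psi_{(s_1+\dots+s_r)/r}$ as a composition of fixed channels with the maps $\id\otimes\Psi_{s_j}$, each of which occurs once. Differentiate once in each $s_j$ at $1/2$. This gives
\[
\|\Psi^{(r)}_{1/2}\|_\diamond\le r^rN^r .
\]
Let $y=eN|s-\frac12|\le\frac12$. Since $r^r/r!\le e^{r-1}$, Taylor's formula gives
\[
\|\Psi_s'-\Psi_{1/2}'\|_\diamond\le\sum_{r\ge2}\frac{r^rN^r|s-\frac12|^{r-1}}{(r-1)!}\le N\sum_{r\ge2}ry^{r-1}\le6Ny .\qedhere
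\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:inf}, $N\asymp\nu_m$. The middle inequality of the theorem holds because parallel calls form an $m$-query strategy.

Consider the upper bound. If $N>1/3$, it follows from $D_m\le1$. Otherwise Lemma~\ref{lem:taylor} gives $\|\Psi'_s\|_\diamond\le4N$ for every $s\in[0,1]$. Let $\omega_s$ be the final state of some strategy run on $\Phi_s$. Proposition~\ref{prop:inf}, applied at $\Phi_s$, gives
\[
\|\omega_s'\|_1\le2400\,\|\Psi_s'\|_\diamond\le9600N .
\]
Integrating over $s$ yields $D_m\le4800N$.

For the lower bound we may assume that $N>0$. Let $c_0=1/4800$. By Proposition~\ref{prop:inf}, some $\chi$ of the form~\eqref{eq:cat} satisfies $\|(\id\otimes\Psi_{1/2}')(\kb\chi\chi)\|_1\ge c_0N$. Put $t=\min\{1/2,\,c_0/(17N)\}$. Integrating Lemma~\ref{lem:taylor} over $|s-\frac12|\le t$, we find
\begin{equation}\label{eq:final}
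\big\|\big(\id\otimes(\Psi_{1/2+t}-\Psi_{1/2-t})\big)(\kb\chi\chi)\big\|_1\ge2tc_0N-17N^2t^2\ge tc_0N\asymp\min\{1,N\}.
\end{equation}
Apply Lemma~\ref{lem:mix} to $\Phi_b$ and $\Phi_{1/2}$, with weights $2t$ and $1-2t$. The resulting circuit calls $\Phi_b$ once, and it equals $\Phi_{1/2-t}$ for $b=0$ and $\Phi_{1/2+t}$ for $b=1$. Take $m$ copies of it. The part before the call is a Gaussian isometry on each copy, so it turns $\chi$ into another input $\chi'$ of the form~\eqref{eq:cat}. The part after the call does not increase the trace norm. Thus $\|(\id\otimes(\Psi_1-\Psi_0))(\kb{\chi'}{\chi'})\|_1$ is at least the left side of~\eqref{eq:final}.
\end{proof}

\section{Special cases: proofs of Theorems~\ref{thm:states} and~\ref{thm:queries}}\label{sec:special}

If $p=0$ and $Y_b=\Gamma_b$, then $Q=I+i\Gamma$ and $q=v_\Gamma$. By~\eqref{eq:v} we have $\nu_1=\mu/2$, and Theorem~\ref{thm:states} follows.

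Let $\tau$ be the quantity in Theorem~\ref{thm:queries}. For $m=\lceil\tau\rceil$ we have $\nu_m\ge1$, so $m$ parallel queries give trace distance at least $c$. A constant number of independent repetitions raises the success probability to $2/3$. Conversely, suppose that $m$ adaptive queries suffice. Then $D_m\ge1/3$, so $\nu_m\ge1/(3C)$. Dividing an optimal test by $\nu_m$ shows that $\tau\le1+(6C+9C^2)m$. This proves Theorem~\ref{thm:queries}.

It remains to verify the two examples. We always have $Q\preceq2I$. If also $Q\succeq I/10$, then $q(k,h)^2\asymp\|k\|_F^2+\|h\|_F^2$. Up to a constant factor, the constraint on $q$ then implies the other two constraints in~\eqref{eq:nu}, and~\eqref{eq:ex1} follows.

In the second example $Q=\lambda I+\frac14\Delta_X\Delta_X\T$ is real and $\Delta_Y=0$, so we may take $h=0$. Thus
\[
\nu_m=\max\Big\{\ip k{\Delta_X}:\ \|k\|\le m,\ \ \lambda\|k\|_F^2+\tfrac14\|\Delta_X\T k\|_F^2\le m\Big\}.
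\]
Let $\nu'\ge\nu_m$ be the maximum without the term $\frac14\|\Delta_X\T k\|_F^2$. It has a maximizer $k$ with the same singular vectors as $\Delta_X$. Scale $k$ down so that $\ip k{\Delta_X}=\min\{1,\nu'\}$. Then $\|\Delta_X\T k\|_F\le\ip k{\Delta_X}\le1$, so $k/2$ is feasible for $\nu_m$. Hence $\min\{1,\nu_m\}\asymp\min\{1,\nu'\}$. Holmstedt's formula~\cite{Holmstedt} states that
\[
\max\Big\{\sum_jx_js_j:\ \|x\|_\infty\le1,\ \|x\|_2\le\beta\Big\}\asymp\sum_{j\le\beta^2}s_j+\beta\Big(\sum_{j>\beta^2}s_j^2\Big)^{1/2}.
\]
With $\beta^2=1/(m\lambda)$ the left side is $\nu'/m$, which gives~\eqref{eq:ex2}.

\end{document}
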